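\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MM}{\mathcal M_{N,T}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{Th}{Theorem}[section]
\newtheorem{propo}[Th]{Proposition}
\newtheorem{lem}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[Th]{Remark}

\title[Spearman spectra under unknown dependence]{The cost of higher-order dependence in estimating the spectrum of a Spearman correlation matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20, 62H20, 62C20}
\keywords{Spearman correlation matrices, spectrum estimation, minimax risk, Gaussian matrix series}

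\begin{document}

\begin{abstract}
Bouchaud, Bousseyroux, Espana and Smerlak showed that a common volatility deforms the spectrum of a large sample Spearman matrix even when the population matrix is the identity. We determine how accurately the population spectrum can be recovered when such higher-order dependence is unknown and unstructured. The data are $T$ i.i.d.\ vectors in $\R^N$ with continuous marginals. For $T\asymp N$, the minimax mean absolute error of the eigenvalues is of order $1/\log N+\sqrt{K/(N\log N)}$. Here $K$ bounds a normalized fourth moment of the projections of the rank scores, and ranges from an absolute constant to $3N$. Dependence thus leaves the rate for well-conditioned Gaussian copulas unchanged until $K$ exceeds the order $N/\log N$. Over all copulas, and for $N/\log N\ll T\le N^{3-\gamma}$ with $\gamma>0$ fixed, the minimax error is asymptotic to $\frac{3\pi}{\sqrt{10}}\sqrt{N/(T\log(N^3/T))}$. The constant comes from the second moment of the effective rank variance, and binary-spin models with dependent spins are least favorable. The proofs use matrix products with complex weights and a norm bound for Gaussian series with rank-one coefficients.
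\end{abstract}

\maketitle

\section{Introduction}

The eigenvalues of a sample covariance matrix are systematically distorted when the dimension $N$ is comparable to the sample size $T$. If the observations are linear images of vectors with independent coordinates, the Mar\v{c}enko--Pastur equation describes the distortion, and inverting it recovers the population spectrum \cite{EK08,LW}. In this linear model, with bounded population eigenvalues, the moment method of Kong and Valiant \cite{KV} has error $O(\log\log N/\log N)$.

Rank correlations are the usual substitute when the marginals are heavy-tailed or unknown. The Mar\v{c}enko--Pastur theory extends to Spearman matrices for independent coordinates and for Gaussian copulas \cite{BZ,WW}, and rank-based shrinkage for Gaussian copulas is studied in \cite{KA}. Bouchaud, Bousseyroux, Espana and Smerlak \cite{BBES} found a basic obstruction to going further. For a scale mixture $x_t=\sigma_t\xi_t$, the population Spearman matrix is the identity, yet the limiting sample spectrum depends on the law of $\sigma_t$. (See \cite{EK09} for the analogous effect on covariance matrices.) Inverting the usual equation then reports correlations that do not exist. One can correct for a known mechanism of dependence, but data rarely come with one. It is therefore natural to ask how well correlation can be separated from higher-order dependence when nothing is known about the latter, and which feature of the dependence sets the limit.

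We answer these questions with two theorems on i.i.d.\ observations with continuous marginals. Theorem \ref{thm:rate} treats the regime $T\asymp N$. It shows that the minimax error is of order
$$
\frac1{\log N}+\sqrt{\frac{K}{N\log N}},
$$
where $K$ bounds a normalized fourth moment of the one-dimensional projections of the rank scores. This holds from $K$ of constant order up to the largest possible value $3N$, and one estimator attains the rate without knowing $K$. Theorem \ref{thm:exact} gives the exact asymptotic minimax error over all copulas, for $N/\log N\ll T\le N^{3-\gamma}$. Two objects of \cite{BBES} determine it: the effective rank variance gives the upper bound, and a dependent version of the binary-spin model gives the lower bound.

Besides \cite{KV}, the closest earlier work concerns discrete distributions. If each observation is one of $N$ orthonormal vectors, the population spectrum is a sorted probability vector. Its estimation goes back to Valiant and Valiant \cite{VV}, and Han, Jiao and Weissman \cite{HJW} found the rate $\sqrt{N/(T\log T)}$ in the above range. Theorem \ref{thm:general} extends this rate to random vectors restricted only by moments of their norm, and identifies the constant. Our estimators start from generating functions of the cycle statistics of \cite{LNW,KV}. The two additional ingredients are a complex reweighting of the observations, which gives the exact constant, and a norm bound for rank-one Gaussian series, which gives the dependence on $K$. The lower bounds follow the method of hardly distinguishable priors, as in \cite{HJW}.

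Section \ref{sec:main} states the main results and Section \ref{sec:examples} gives examples. Section \ref{sec:general} constructs the estimators and states the extension to general random vectors. The theorems are proved in Section \ref{sec:proofs}. Two analytic constructions and the standard results that we use are in the Appendix.

\section{Model and Main Results}\label{sec:main}

\subsection{Model and Loss}

Let $x_1,\dots,x_T$ be i.i.d.\ copies of a random vector $x\in\R^N$ with continuous marginal distribution functions $F_1,\dots,F_N$. The rank score $y\in\R^N$ and the population Spearman matrix are
$$
y^{(n)}=\sqrt3\,\bigl(2F_n(x^{(n)})-1\bigr),\qquad \Sigma=\E[yy^\top].
$$
Eigenvalues are listed in decreasing order. The loss of an estimate $\hat\lambda=(\hat\lambda_1,\dots,\hat\lambda_N)$ is
$$
\ell(\hat\lambda,\Sigma)=\frac1N\sum_{i=1}^N|\hat\lambda_i-\lambda_i(\Sigma)|,
$$
which is the Wasserstein distance between the two spectral distributions. Throughout,
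$$
q=\frac NT,\qquad L=\frac12\log\frac{N^3}{T}=\log(N\sqrt q),\qquad \varrho=\sqrt{\frac qL}.
$$
When $T\asymp N$ we have $L=\log N+O(1)$.

\subsection{Two Measures of Higher-Order Dependence}

Put $s(y)=|y|^2/N$ and define
$$
\kappa(x)=\E[s(y)^2],\qquad
K(x)=\sup\left\{\frac{\E\ip uy^4}{1+u^\top\Sigma u}:\ |u|=1,\ u^\top\Sigma u\le(\log N)^3\right\}.
$$
Both depend only on the copula of $x$. Each coordinate of $y$ has variance $1$ and fourth moment $9/5$, so $1\le\kappa(x)\le9/5$. Since $|y|^2\le3N$, we have $K(x)\le3N$.

In financial terms, $\kappa$ measures the fluctuations of the overall volatility seen through ranks. The parameter $K$ is large when the variance of some portfolio is generated by a few dates. Directions of very large variance, such as a market mode, are exempt from its definition.

Let
$$
\MM(K)=\inf_{\hat\lambda}\ \sup_{K(x)\le K}\E\,\ell(\hat\lambda,\Sigma),
$$
where the infimum is over all functions of the sample. Then $\MM=\MM(3N)$ is the minimax risk over all copulas.

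\subsection{Main Theorems}

\begin{Th}\label{thm:rate}
There is an absolute constant $K_0\ge1$ with the following property. Let $N\to\infty$ with $q$ in a compact subset of $(0,\infty)$. Then, uniformly for $K_0\le K\le3N$,
$$
\MM(K)\asymp\frac1{\log N}+\sqrt{\frac K{N\log N}}.
$$
The upper bound is attained by an estimator that uses only the ranks and does not depend on $K$. The lower bound of order $1/\log N$ already holds over Gaussian copulas whose latent correlation matrix has spectrum in $[1/3,3]$.
\end{Th}

For the second theorem we allow the wider regime
\begin{equation}\label{eq:regime}
N\to\infty,\qquad \frac{T\log N}N\to\infty,\qquad T\le N^{3-\gamma}\ \text{ for a fixed }\gamma>0.
\end{equation}
In this regime $L\asymp\log N$ and $\varrho\to0$.

\begin{Th}\label{thm:exact}
Under \eqref{eq:regime},
$$
\MM=\Bigl(\frac{3\pi}{2\sqrt5}+o(1)\Bigr)\varrho.
$$
Moreover, one estimator that uses only the ranks satisfies, uniformly over all laws of $x$,
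\begin{equation}\label{eq:adaptive}
\E\,\ell(\hat\lambda,\Sigma)\le\Bigl(\frac\pi2+o(1)\Bigr)\sqrt{\kappa(x)}\,\varrho.
\end{equation}
\end{Th}

\begin{rmk}
Neither theorem assumes a bound on $\|\Sigma\|$ or the existence of a limiting spectrum. Both use independence across $t$. They concern statistical accuracy: the estimator of Theorem \ref{thm:rate} averages over all orderings of a subsample, and we make no claim about its running time.
\end{rmk}

\section{Examples}\label{sec:examples}

\subsection{Scale mixtures}

Let $x=\sigma\xi$, where $\xi$ has i.i.d.\ symmetric coordinates and $\sigma>0$ is independent of $\xi$. Given $\sigma$, the coordinates of $y$ are independent, symmetric and bounded by $\sqrt3$. Hence $\Sigma=I$ and $K(x)\le27$. As $N\to\infty$, $s(y)$ converges to the effective rank variance $s(\sigma)$ of \cite{BBES}, and $\kappa(x)\to\E[s(\sigma)^2]$.

By \cite[Section 2]{BBES}, the limiting sample spectrum has variance $q\E[s(\sigma)^2]$. Matching this variance in the usual Mar\v{c}enko--Pastur equation assigns the spurious variance $q\Var(s(\sigma))$ to the population spectrum. The estimator of Theorem \ref{thm:rate} has error $O(1/\log N)$ without being told the model.

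\subsection{Latent variables and bounded kurtosis}

Suppose that
\begin{equation}\label{eq:kurt}
\E\ip uy^4\le B(1+u^\top\Sigma u)^2\qquad\text{for all }|u|=1.
\end{equation}
Then $K(x)\le B(1+\log^3N)$, so the error is $O(1/\log N)$ for $T\asymp N$ as long as $B\le N/\log^4N$.

Every fixed latent-variable model of \cite[Section 4]{BBES} satisfies \eqref{eq:kurt} with $B$ independent of $N$. Indeed, in that model $y=\phi\mathbf 1+a$, where $\phi$ is a bounded function of the latent variable and the coordinates of $a$ are conditionally independent, centered and bounded. Therefore $\E\ip uy^4\le C(1+\ip u{\mathbf 1}^4\E\phi^4)$ and $u^\top\Sigma u\ge\ip u{\mathbf 1}^2\E\phi^2$.

\subsection{Binary spins with higher-order dependence}\label{sec:spin}

Let $b_1,\dots,b_N\in\{\pm1\}^N$ be the columns of a Hadamard matrix. Let $(\sigma,\iota)$ be a pair with $\sigma>0$ continuously distributed and $\P(\iota=i)=p_i$. Set $x=\pm\sigma b_\iota$, with an independent fair sign. As in the binary-spin model of \cite{BBES}, $y=\pm\sqrt3F_\sigma(\sigma)b_\iota$. The eigenvalues of $\Sigma$ are therefore
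\begin{equation}\label{eq:spin}
Np_i\,\E[3F_\sigma(\sigma)^2\mid\iota=i],\qquad 1\le i\le N.
\end{equation}
If $\iota$ is uniform and independent of $\sigma$, all bivariate marginals agree with those of the model with independent spins. However, $K(x)=9N/10$ instead of $K(x)\le27$. The lower bound in Theorem \ref{thm:exact} comes from this family, with different patterns $b_i$ used at different levels of volatility.

\section{Estimators and Extension to General Random Vectors}\label{sec:general}

In this section $y_1,y_2,\dots$ are i.i.d.\ copies of a random vector $y\in\R^N$ with $\E|y|^4<\infty$. We keep the notation $\Sigma=\E[yy^\top]$ and $s=|y|^2/N$.

\subsection{Construction}

For a symmetric matrix $A$, let $F^A$ be its spectral distribution and let $G_A(x)=F^A((x,\infty))$. It suffices to estimate $G_\Sigma$. Indeed, given a function $\hat G$, put $\hat\lambda_i=\int_0^\infty\min\{1,(N\hat G(x)-i+1)_+\}\,dx$. The same formula applied to $G_\Sigma$ returns $\lambda_i(\Sigma)$, and summing over $i$ gives
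\begin{equation}\label{eq:extract}
\ell(\hat\lambda,\Sigma)\le\int_0^\infty|\hat G-G_\Sigma|\,dx.
\end{equation}

We smooth the spectrum with the following kernel, constructed in Appendix \ref{app:kernel}.

\begin{lem}\label{lem:kernel}
For each $\eps>0$ there are $m\ge1$, $C<\infty$ and an entire function $k$, real on $\R$ and with $\int_\R k=1$, such that
\begin{equation}\label{eq:favard}
\Bigl|\int_\R k(u)\bigl(\psi(u)-\psi(0)\bigr)du\Bigr|\le\Bigl(\frac\pi2+\eps\Bigr)\operatorname{Lip}(\psi)
\end{equation}
for every Lipschitz function $\psi$, and
\begin{equation}\label{eq:decay}
|k(\zeta)|+\Bigl|\frac{r\,k(\zeta)}{r+\zeta}\Bigr|\le\frac{Ce^{|\Im\zeta|}}{(1+|\zeta|)^5},\qquad\zeta\in\mathbb C,\quad r\in\{m,2m,\dots\}.
\end{equation}
\end{lem}

Choose a resolution $h>0$ and a weight function $w(y)>0$ on $\R^N\setminus\{0\}$; observations equal to $0$ contribute nothing below. Define
$$
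r(y)=m\Bigl\lfloor\frac1{mh\,w(y)}\Bigr\rfloor,\qquad c(y,\zeta)=\frac{r(y)}{r(y)+\zeta},\qquad
A(\zeta)=\E[c(y,\zeta)yy^\top]-\frac{h\zeta}2I,
$$
with $c=0$ when $r(y)=0$. The rounding places the poles of $A$ at zeros of $k$. The smoothed spectrum is the signed measure
$$
\mu=\int_\R k(u)F^{A(u)}\,du.
$$
It has mass one and, by \eqref{eq:decay}, a finite first absolute moment. Write $G_\mu(x)=\mu((x,\infty))$ and $\varphi(\tau)=\int e^{-\ii\tau x}d\mu(x)$.

For $\Im\zeta>0$ we have $\Im c\le0$. Hence $e^{-\ii\tau\E[cyy^\top]}$ and $e^{-\ii\tau A(\zeta)}$ are contractions for $\tau>0$. By \eqref{eq:decay} and dominated convergence we may shift the contour, and for every $\eta>0$,
\begin{equation}\label{eq:shift}
\varphi(\tau)=\frac1N\int_{\R+\ii\eta}k(\zeta)e^{\ii\tau h\zeta/2}\,\Tr e^{-\ii\tau\E[c(y,\zeta)yy^\top]}\,d\zeta.
\end{equation}
We define $\hat\varphi(\tau)$ by choosing $\eta=\eta(\tau)$ and replacing the trace in \eqref{eq:shift} with a statistic $\Phi(\tau,\zeta)$. There are two versions.
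\begin{itemize}
\item[(A)] \emph{Ordered product.} Take $w=s/2$, $\eta=q\tau/h$, and
$$
\Phi=\Tr\prod_{t=1}^T\Bigl(I-\frac{\ii\tau}Tc(y_t,\zeta)y_ty_t^\top\Bigr).
$$
\item[(B)] \emph{Symmetrized product.} Take $w=1$, so that $c$ does not depend on $y$, and $\eta=L(1+h\tau)/20$. Let $M$ be an independent Poisson variable with mean $T_1$. Let $\Phi$ be the average of $\Tr\prod_{t\le M}(I-\ii\tau c\,y_ty_t^\top/T_1)$ over the $M!$ orderings of the factors.
\end{itemize}
In both versions $\hat\varphi(\tau)=1+O(\tau)$ at $0$, and $\hat\varphi$ and $\varphi$ have Gaussian decay at infinity. We set
$$
\hat G(x)=\frac12-\frac1\pi\int_0^\infty\Im\bigl(e^{\ii\tau x}\hat\varphi(\tau)\bigr)\frac{d\tau}\tau.
$$

\subsection{Exact minimax risk for second-moment matrices}

\begin{Th}\label{thm:general}
Assume \eqref{eq:regime} and fix $B\ge1$. For $\kappa>0$, consider all laws on $\R^N$ with $\E s^2\le\kappa$ and $\E s^3\le B\kappa^{3/2}$. The minimax value of $\E\,\ell(\hat\lambda,\Sigma)$ over this class, for estimators based on $y_1,\dots,y_T$, is
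$$
\Bigl(\frac\pi2+o(1)\Bigr)\sqrt\kappa\,\varrho,
$$
where $o(1)$ does not depend on $\kappa$. The same holds over the subclass of laws supported on the vectors $\kappa^{1/4}\sqrt N e_i$, $1\le i\le N$.
\end{Th}

\section{Proofs of Theorems \ref{thm:rate}, \ref{thm:exact} and \ref{thm:general}}\label{sec:proofs}

The upper bounds follow the chain $\hat G\to G_\mu\to G_\Sigma$. We first bound the second step, which is deterministic and common to both estimators. We then bound the first step for (B) and for (A), and end with the lower bounds. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Constants may depend on $\eps$ and on the fixed parameters of the theorem being proved, and $N$ is taken large.

\subsection{The smoothing error}

\begin{propo}\label{prop:bias}
For both choices of $w$,
$$
\int_\R|G_\mu-G_\Sigma|\le\Bigl(\frac\pi2+\eps\Bigr)h\Bigl(\frac12+\E[ws]\Bigr)+Ch^2\E[w^2s].
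$$
\end{propo}

\begin{proof}
The left side equals $\int f\,d(\mu-F^\Sigma)$ for a $1$-Lipschitz function $f$. Let $A_0(u)=\Sigma-uh(\frac12I+\E[wyy^\top])$. By Lemma \ref{lem:pert}, the function $u\mapsto N^{-1}\Tr f(A_0(u))$ is Lipschitz with constant $h(\frac12+\E[ws])$. Thus \eqref{eq:favard} gives the first term. By the same lemma, replacing $A_0$ with $A$ costs at most
$$
\E\Bigl[s\int_\R|k(u)|\,|c(y,u)-1+ua|\,du\Bigr],\qquad a=hw(y).
$$
If $a\le1/m$, then $1/r\le2a$ and $0\le1/r-a\le2ma^2$. The identity
$$
c-1+ua=\frac{u^2}{r^2}\,c-u\Bigl(\frac1r-a\Bigr)
$$
and \eqref{eq:decay} then bound the inner integral by $Ca^2$. If $a>1/m$, then $c=0$ and the integral is at most $C(1+a)\le C'a^2$.
\end{proof}

By Fourier inversion, the formula for $\hat G$ returns $G_\mu$ when $\hat\varphi$ is replaced with $\varphi$. Plancherel's identity and the Cauchy--Schwarz inequality therefore give, for $\Lambda>0$,
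\begin{equation}\label{eq:planch}
\E\int_0^\Lambda|\hat G-G_\mu|\le\Bigl(\frac\Lambda\pi\int_0^\infty\E|\hat\varphi(\tau)-\varphi(\tau)|^2\frac{d\tau}{\tau^2}\Bigr)^{1/2}.
\end{equation}

\subsection{Upper bound in Theorem \ref{thm:rate}}

We shall express the variance of (B) through a Gaussian matrix, which the next proposition controls. It is an analogue, for rank-one coefficients, of the bound of Bandeira and van Handel \cite{BvH} for independent entries. For general Gaussian series, see \cite{BBvH}.

\begin{propo}\label{prop:series}
Let $X=\sum_ag_az_az_a^\top$ be a finite sum with $z_a\in\R^N$ and independent standard Gaussians $g_a$. Put
$$
v^2=\Bigl\|\sum_a|z_a|^2z_az_a^\top\Bigr\|,\qquad v_*^2=\sup_{|u|=1}\sum_a\ip u{z_a}^4.
$$
Then $\E\Tr X^{2p}\le N\bigl(32(v+v_*\sqrt p)\bigr)^{2p}$ for every integer $p\ge1$.
\end{propo}

\begin{proof}
We may assume that all $z_a$ are nonzero. For $0\le j\le p$, let $\alpha_j$ be the least constant such that
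$$
\E\bigl[P^2|X^ju|^2\bigr]\le\alpha_j^2\,\E[P^2]
$$
for all unit vectors $u$ and all real polynomials $P$ in $(g_a)$ of degree at most $p-j$. These constants are finite, and $\alpha_0=1$.

Fix $j\ge1$ and such $u$ and $P$ with $\E P^2=1$. Write $u_l=X^lu$. Gaussian integration by parts gives
$$
\E[P^2|u_j|^2]=\sum_a\E\,\partial_a\bigl[P^2\ip{z_a}{u_j}\ip{z_a}{u_{j-1}}\bigr].
$$
Since $\E|\nabla P|^2\le p$, the terms in which the derivative falls on $P^2$ sum to at most
$$
2v_*\,\E\bigl[|P|\,|u_j|\,|\nabla P|\,|u_{j-1}|\bigr]\le2v_*\sqrt p\,\alpha_j\alpha_{j-1}.
$$
For the other terms, the rank-one structure gives
$$
\partial_a\ip{z_a}{u_n}=\sum_{i+l=n-1}\ip{z_a}{X^iz_a}\ip{z_a}{u_l}.
$$
Let $n'\le j$, $i+l\le j-1$ and $\hat z_a=z_a/|z_a|$. By Cauchy--Schwarz,
\begin{align*}
&\sum_a\E\bigl|P^2\ip{z_a}{u_{n'}}\ip{z_a}{X^iz_a}\ip{z_a}{u_l}\bigr|\\
&\quad\le\Bigl(\sum_a|z_a|^2\E[P^2\ip{z_a}{u_{n'}}^2]\Bigr)^{1/2}
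\Bigl(\sum_a|z_a|^2\E\bigl[P^2\ip{z_a}{u_l}^2|X^i\hat z_a|^2\bigr]\Bigr)^{1/2}
\le v^2\alpha_{n'}\alpha_i\alpha_l.
\end{align*}
In the last step we applied the definition of $\alpha_i$ to the polynomial $P\ip{z_a}{u_l}$, whose degree is at most $p-i$. Taking the supremum over $u$ and $P$,
$$
\alpha_j^2\le2v_*\sqrt p\,\alpha_j\alpha_{j-1}+v^2\alpha_j\sum_{i+l=j-2}\alpha_i\alpha_l+v^2\alpha_{j-1}\sum_{i+l=j-1}\alpha_i\alpha_l.
$$
Let $R=32(v+v_*\sqrt p)$ and $\beta_j=R^j/(j+1)^2$, so that $\sum_{i+l=n}\beta_i\beta_l\le14\beta_n$. If $\alpha_i\le\beta_i$ for all $i<j$, then
$$
\alpha_j^2\le\Bigl(\frac{8v_*\sqrt p}R+\frac{126v^2}{R^2}\Bigr)\alpha_j\beta_j+\frac{224v^2}{R^2}\beta_j^2\le\frac{\alpha_j\beta_j+\beta_j^2}2,
$$
so $\alpha_j\le\beta_j$. By induction $\E|X^pu|^2\le R^{2p}$. Summing over an orthonormal basis finishes the proof.
\end{proof}

\begin{propo}\label{prop:B}
Suppose that $T_1\asymp T\asymp N$, that $|y|^2\le3N$, and that $\E\ip uy^4\le K(1+u^\top\Sigma u)$ for all unit vectors $u$. Use version {\rm(B)} with $\eps=1$, and let $\Lambda=3L^2$. There are constants $C_1,C_2$ such that, whenever
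\begin{equation}\label{eq:admissible}
C_1\Bigl(\frac1L+\sqrt{\frac K{NL}}\Bigr)\le h\le\frac1m,
\end{equation}
we have $\int_0^\Lambda|\hat G-G_\Sigma|\le C_2h$ with probability at least $1-N^{-1/5}$.
\end{propo}

\begin{proof}
\emph{Step 1: reduction to a Gaussian matrix.} Fix $\tau$ and $\zeta$ with $\Im\zeta=\eta$. Put $z=-\ii\tau c$ and $f(A)=\Tr e^{zA}$. Attach independent uniform times in $[0,1]$ to the $M$ observations. Then $\Phi$ is the trace of the time-ordered product, averaged over the times. The product over a time interval of length $t$ has mean $e^{tz\Sigma}$, and products over disjoint intervals are independent. In particular, $\E\Phi=f(\Sigma)$.

The difference operator $D_{y_1}\cdots D_{y_j}$ of Lemma \ref{lem:fock} inserts the matrices $zy_iy_i^\top/T_1$ at independent uniform times. By Duhamel's formula,
$$
\E D_{y_1}\cdots D_{y_j}\Phi=T_1^{-j}f^{(j)}(\Sigma)[y_1y_1^\top,\dots,y_jy_j^\top].
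$$
By Carath\'eodory's theorem, $\E[y^{\otimes4}]/T_1=\sum_az_a^{\otimes4}$ for finitely many vectors $z_a$. With $A_a=z_az_a^\top$, Lemma \ref{lem:fock} gives
$$
\E|\Phi-f(\Sigma)|^2=\sum_{j\ge1}\frac1{j!}\sum_{a_1,\dots,a_j}\bigl|f^{(j)}(\Sigma)[A_{a_1},\dots,A_{a_j}]\bigr|^2.
$$
Let $X=\sum_ag_aA_a$, let $X'$ be an independent copy, and let $Z=(X+\ii X')/\sqrt2$. Monomials in standard complex Gaussians are orthogonal, so an entire function $F$ of these variables satisfies $\E|F|^2=\sum_{j\ge0}\frac1{j!}\sum|\partial_{a_1}\cdots\partial_{a_j}F(0)|^2$. Apply this to $F=f'(\Sigma+Z)[A_a]$ and use $1/j!\le1/(j-1)!$. We obtain
\begin{equation}\label{eq:varB}
\E|\Phi-f(\Sigma)|^2\le|z|^2\sum_a\E\bigl|z_a^\top e^{z(\Sigma+Z)}z_a\bigr|^2\le\frac{9N^2|z|^2}{T_1}\,\E\bigl\|e^{z(\Sigma+Z)}\bigr\|^2.
\end{equation}

\emph{Step 2: the size of $X$.} Define
$$
\Xi=\sup_{|u|=1}\frac{|u^\top Xu|}{\sqrt{1+u^\top\Sigma u}}.
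$$
For $t=1,2,4,\dots$ up to $2(1+3N)$, put $B_t=(I+\Sigma/t)^{-1/2}$ and $Y_t=t^{-1/2}B_tXB_t$. If $t/2<1+u^\top\Sigma u\le t$, then $|B_t^{-1}u|^2\le2$. Hence $\Xi\le3\max_t\|Y_t\|$.

Since $\|B_t\|\le1$ and $\|B_t\Sigma B_t\|\le t$, the series $Y_t$ has parameters $v^2\le3N/T_1$ and $v_*^2\le2K/T_1$. Proposition \ref{prop:series} with $p=\lceil\log N\rceil$ yields
$$
\E\Xi\le3\Bigl(\sum_t\E\Tr Y_t^{2p}\Bigr)^{1/2p}\le C\bigl(1+\sqrt{KL/N}\bigr).
$$
Moreover, $\Xi$ is a $\sqrt{K/T_1}$-Lipschitz function of $(g_a)$. Gaussian concentration gives
\begin{equation}\label{eq:conc}
\E\exp\bigl(T_1(\Xi-\E\Xi)^2/4K\bigr)\le\sqrt2.
\end{equation}

\emph{Step 3: the damping dominates the noise.} Put $b=h\eta=Lh(1+h\tau)/20$. If $C_1$ is large enough, \eqref{eq:admissible} implies
$$
b\ge\max\{1,\ 4\E\Xi,\ 16\tau K/T_1\}.
$$
Since $r\le1/h$, we have $|c|\le1/b\le1$ and $\Re z=-\tau\eta|c|^2/r\le-\tau b|c|^2$. The norm of a matrix exponential is at most the exponential of the largest eigenvalue of the Hermitian part. The Hermitian part of $zZ$ has the law of $|z|X/\sqrt2$. For a unit vector $u$, writing $t=1+|c|^2u^\top\Sigma u\ge1$,
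$$
\Re z\,u^\top\Sigma u+|z|\,|u^\top Xu|-\frac{\tau b}2\le\tau\Bigl(\Xi\sqrt t-\frac{bt}2\Bigr)\le\tau\Bigl(\frac{\Xi^2}b-\frac b4\Bigr).
$$
Using $\Xi^2\le2(\E\Xi)^2+2(\Xi-\E\Xi)^2$ and \eqref{eq:conc}, we conclude that
$$
e^{-\tau b}\,\E\bigl\|e^{z(\Sigma+Z)}\bigr\|^2\le e^{-\tau b/2}\,\E e^{2\tau\Xi^2/b}\le\sqrt2\,e^{-\tau b/4}.
$$
Note that $|e^{\ii\tau h\zeta/2}|^2=e^{-\tau b}$. By \eqref{eq:varB}, \eqref{eq:decay} and Minkowski's inequality along the contour,
$$
\E|\hat\varphi(\tau)-\varphi(\tau)|^2\le\frac{C\tau^2}Ne^{\eta(2-h\tau/4)}=\frac{C\tau^2}N\exp\Bigl(\frac{81L}{320}-\frac L{80}\bigl(h\tau-\tfrac72\bigr)^2\Bigr).
$$
Thus \eqref{eq:planch} gives $\E\int_0^\Lambda|\hat G-G_\mu|\le N^{-1/4}$. Proposition \ref{prop:bias} bounds the smoothing error by $Ch$, and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:rate}]
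Split the sample into three blocks of size $T_0=\lfloor T/3\rfloor$.

The first block estimates the marginals. Let $\hat F_n$ be its empirical distribution functions. For a new observation, define $\tilde y$ as $y$ was defined, with $\hat F_n$ in place of $F_n$. These scores depend only on ranks. Let $\tilde\E$ denote expectation given the first block, and let $\tilde\Sigma=\tilde\E[\tilde y\tilde y^\top]$. Since $\E|\tilde y-y|^2\le3N/T_0$,
\begin{equation}\label{eq:pilot}
\frac1N\E\|\tilde\Sigma-\Sigma\|_1\le\frac6{\sqrt{T_0}}.
\end{equation}
Also $|\tilde y-y|^2\le\Delta:=12\sum_n\|\hat F_n-F_n\|_\infty^2$, and $\E\Delta^2\le C$ by the Dvoretzky--Kiefer--Wolfowitz and Minkowski inequalities.

The second block removes the large eigenvalues. Let $S$ be the average of $\tilde y_t\tilde y_t^\top$ over this block, and let $Q$ be the spectral projection of $S$ on $[0,L^2]$. Set $\Sigma'=Q\tilde\Sigma Q+Q^\perp SQ^\perp$. Then
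$$
\tilde\Sigma-\Sigma'=(\tilde\Sigma-S)-Q(\tilde\Sigma-S)Q.
$$
This matrix has rank at most $6N/L^2$ and Frobenius norm at most $\|\tilde\Sigma-S\|_F$. As $\E\|\tilde\Sigma-S\|_F^2\le9N^2/T_0$, we get $N^{-1}\E\|\tilde\Sigma-\Sigma'\|_1\le C/L$. On $[0,\infty)$ we have $G_{\Sigma'}=G_{Q\tilde\Sigma Q}+G_{Q^\perp SQ^\perp}$, and the second term is observed. It remains to estimate the first.

Apply Lemma \ref{lem:chernoff} to the matrices $(\tilde y_t\tilde y_t^\top+L^2I)/T_0$, multiplied on both sides by $(\tilde\Sigma+L^2I)^{-1/2}$. Their norms are $O(L^{-2})$. Hence $\tilde\Sigma\preceq2S+L^2I$ with probability at least $1-Ne^{-L^2/C}$. Outside an event of probability $O(L^{-4})$, we therefore have both $\|Q\tilde\Sigma Q\|\le\Lambda$ and $\Delta\le L^2$. In that case every unit vector $u$ in the range of $Q$ satisfies
$$
u^\top\Sigma u\le2u^\top\tilde\Sigma u+2\Delta\le(\log N)^3,
$$
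and so
$$
\tilde\E\ip u{\tilde y}^4\le8K(1+u^\top\Sigma u)+8\Delta^2\le16K(1+\Delta)^2(1+u^\top\tilde\Sigma u).
$$
Given the first two blocks, $Q\tilde y$ then satisfies the hypotheses of Proposition \ref{prop:B} with the constant $\tilde K=\min\{3N,16K(1+\Delta)^2\}$.

On the third block, apply (B) to the vectors $Q\tilde y_t$ with $T_1=T_0/2$. If $M>T_0$, which has exponentially small probability, return $\hat\lambda=0$. We choose $h$ by Lepski's method. For each $h=2^jC_1/L\le1/m$ with $j\ge0$, let $\hat G_h$ be the estimate, truncated to take values in $[0,1]$ and set to zero beyond $\Lambda$. Let $\hat h$ be the smallest grid value such that $\int_0^\Lambda|\hat G_{\hat h}-\hat G_h|\le2C_2h$ for all grid values $h\ge\hat h$.

Let $h_*$ be the smallest grid value satisfying \eqref{eq:admissible} with $\tilde K$. With conditional probability $1-O(N^{-1/5}\log L)$, the conclusion of Proposition \ref{prop:B} holds for all grid values $h\ge h_*$. Then $\hat h\le h_*$, and the error of $\hat G_{\hat h}$ is at most
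$$
3C_2h_*\le C(1+\Delta)\Bigl(\frac1L+\sqrt{\frac K{NL}}\Bigr).
$$
The loss is always $O(L^2)$, so the exceptional events contribute $O(L^{-2})$. The upper bound follows from \eqref{eq:extract}, \eqref{eq:pilot} and Lemma \ref{lem:pert}. Since the loss is convex, averaging $\hat\lambda$ over $M$ removes the auxiliary randomness.
\end{proof}

\subsection{Upper bounds in Theorems \ref{thm:general} and \ref{thm:exact}}

The bias estimate in the next lemma is the argument of Chernoff's $\sqrt n$-lemma \cite{Ch}.

\begin{lem}\label{lem:product}
Let $X_1,\dots,X_T$ be i.i.d.\ complex matrices with $\|I+X_t\|\le1$. Then
$$
\E\Bigl|\Tr\prod_{t=1}^T(I+X_t)-\Tr e^{T\E X_1}\Bigr|^2\le2T\,\E\|X_1\|_1^2.
$$
\end{lem}

\begin{proof}
Let $U=I+\E X_1$ and let $\Pi_t$ be the product of the first $t$ factors. The terms of
$$
\Tr\Pi_T-\Tr U^T=\sum_t\Tr\bigl[\Pi_{t-1}(X_t-\E X_t)U^{T-t}\bigr]
$$
are martingale differences, each of variance at most $\E\|X_1\|_1^2$. For the bias, write $e^{T\E X_1}=\E U^M$ with $M$ Poisson of mean $T$. Since $\|U^M-U^T\|_1\le|M-T|\,\|U-I\|_1$, the bias is at most $\sqrt T\,\E\|X_1\|_1$.
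\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:general}]
By scaling we may take $\kappa=1$. Fix $\eps\in(0,1)$ and use version (A) with
$$
\omega^2=(1-\eps)L,\qquad h=\sqrt q/\omega,\qquad\text{so that}\quad\eta=\omega^2h\tau.
$$
By Proposition \ref{prop:bias}, the smoothing error is at most $(\pi/2+\eps)h+CBh^2$.

Each factor of $\Phi$ is a normal matrix. Its only eigenvalue that may differ from $1$ is
$$
1-\ii\tau qs\,c=\frac{r+\zeta-\ii\tau qsr}{r+\zeta}.
$$
Since $sr\le2/h$, we have $0\le\tau qsr\le2\eta=2\Im\zeta$. Thus every factor is a contraction, whatever the norm of the observation. Apply Lemma \ref{lem:product} with $\|X_t\|_1=\tau qs|c|$. By \eqref{eq:decay} and Minkowski's inequality,
$$
\E|\hat\varphi(\tau)-\varphi(\tau)|^2\le\frac{C\tau^2}Te^{2\eta-\tau h\eta}=\frac{C\tau^2q}N\,e^{\omega^2}e^{-\omega^2(h\tau-1)^2}.
$$
Take $\Lambda=L^2$. As $\omega h=\sqrt q$ and $N\sqrt q=e^L$, inequality \eqref{eq:planch} gives
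$$
\E\int_0^\Lambda|\hat G-G_\mu|\le C\sqrt{\Lambda q}\,e^{(\omega^2-L)/2}=CL\sqrt q\,e^{-\eps L/2}=o(\varrho).
$$

On $[0,\Lambda]$ we truncate $\hat G$ to take values in $[0,1]$. On $(\Lambda,\infty)$ we replace it with $G_S$, where $S=T^{-1}\sum_ty_ty_t^\top$. At most $\Tr(S+\Sigma)/\Lambda$ indices $i$ have $\max\{\lambda_i(S),\lambda_i(\Sigma)\}>\Lambda$. Moreover, $\Tr\Sigma\le N$ and $\E\|S-\Sigma\|_F^2\le qN$. By Lemma \ref{lem:pert} and Cauchy--Schwarz,
$$
\E\int_\Lambda^\infty|G_S-G_\Sigma|\le\sqrt{2q/\Lambda}=o(\varrho).
$$
By \eqref{eq:extract}, the risk is at most $(\pi/2+\eps+o(1))\varrho/\sqrt{1-\eps}$. Letting $\eps\to0$ slowly gives the claim.
\end{proof}

\begin{proof}[Proof of \eqref{eq:adaptive}]
Let $T_0=\lceil T/\sqrt N\rceil$ and construct $\tilde y$ from a first block of size $T_0$, as above. By \eqref{eq:pilot}, replacing $\Sigma$ with $\tilde\Sigma$ costs $O(\sqrt qN^{-1/4})=o(\varrho)$. Similarly, $\tilde\kappa=\tilde\E[s(\tilde y)^2]$ satisfies $\E|\tilde\kappa-\kappa(x)|=O(T_0^{-1/2})$.

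Let $\hat\kappa$ be the average of $s(\tilde y_t)^2$ over a second block of size $T_0$, and put $\bar\kappa=\max\{1,\hat\kappa+\eps\}$. Apply the preceding estimator to the remaining $T(1-o(1))$ scores, with parameters $\bar\kappa$ and $B=27$. Its hypotheses hold unless $\tilde\kappa>\bar\kappa$. That event has probability $O(1/T_0)$ by Chebyshev's inequality, and the loss is always $O(L^2)$, so it contributes $o(\varrho)$. Finally, $\E\sqrt{\bar\kappa}\le\sqrt{\kappa(x)+\eps+o(1)}$. Letting $\eps\to0$ slowly proves \eqref{eq:adaptive}. Since $\kappa(x)\le9/5$, the upper bound on $\MM$ follows.
\end{proof}

\subsection{Lower bounds}

We use two priors that nearly live on interlaced lattices. They are constructed in Appendix \ref{app:prior}.

\begin{lem}\label{lem:prior}
For $\eps\in(0,1/4)$ there is $C$ with the following property. If $\omega\ge C$ and $\alpha\omega^2\ge C$, there are nonnegative random variables $W_0,W_1$ with mean $\alpha$ such that
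\begin{itemize}
\item[(i)] $\|W_\theta-\alpha\|_{L^4}\le C\sqrt\alpha/\omega$ for $\theta=0,1$;
\item[(ii)] $\int_{|x-\alpha|\le C\sqrt\alpha/\omega}|\P(W_0>x)-\P(W_1>x)|\,dx\ge(1-\eps)\pi\sqrt\alpha/\omega$;
\item[(iii)] the mixed Poisson laws $P_\theta$ with intensities $W_\theta$ satisfy $\chi^2(P_0\|P_1)\le C\omega^{16}e^{-(1-2\eps)\omega^2}$.
\end{itemize}
\end{lem}

\begin{propo}\label{prop:lower}
Assume \eqref{eq:regime} and let $1\le d\le\log N$ be an integer. Over the laws whose coordinates split into independent blocks of size at most $N/d$, the minimax risk is at least $(\frac{3\pi}{2\sqrt5}-o(1))\varrho_d$, where $\varrho_d=\varrho/\sqrt d$.
\end{propo}

\begin{proof}
\emph{Step 1: the prior.} Paley's construction and the prime number theorem in progressions give a Hadamard matrix of order $N'\le N/d$ with $N'\sim N/d$. We use $d$ independent blocks of size $N'$ and fill the remaining coordinates with independent variables. Fix $\eps\in(0,1/4)$ and put
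$$
J=\Bigl\lceil\frac1{\varrho_d\log(1/\varrho_d)}\Bigr\rceil,\qquad n=\lfloor N'/J\rfloor,\qquad T'=(1+\eps)T,\qquad\omega^2=\frac{1+\eps}{1-2\eps}L.
$$
Then $J\to\infty$, $n\to\infty$, $J\varrho_d\to0$ and $nd\le CLe^L$. In each block, form $J$ groups of $n$ Hadamard columns. With $u_g=(g/J)^{1/5}$, define for $1\le g\le J$
$$
\pi_g=u_g-u_{g-1},\qquad s_g=u_g^2+u_gu_{g-1}+u_{g-1}^2,\qquad\alpha_g=\frac{T'\pi_g}n,\qquad a_g=\frac{N's_g}{T'}.
$$
Since $\pi_g\ge1/(5J)$, we have $\min_g\alpha_g\omega^2\to\infty$.

Draw $\theta$ uniformly from $\{0,1\}^J$. Independently for each block and each column $i$ of group $g$, draw $W^i$ from the law of $W_{\theta_g}$ in Lemma \ref{lem:prior}, with mean $\alpha_g$. In each block use the model of Section \ref{sec:spin} with $p_i$ proportional to $W^i$ (uniform on the selected columns if all $W^i$ vanish). Given that $\iota$ lies in group $g$, let $\sigma$ be uniform on $(g-1,g)$.

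\emph{Step 2: the spectrum.} In one block, let $c_g$ be the total probability of the first $g$ groups. By \eqref{eq:spin}, a column $i$ of group $g$ has eigenvalue $\lambda^i=N'p_i(c_g^2+c_gc_{g-1}+c_{g-1}^2)$. Let
$$
D=\max_g\Bigl|\frac1{T'}\sum_{i\text{ in groups }1,\dots,g}W^i-u_g\Bigr|.
$$
Then $|c_g-u_g|\le2D$ and $\sum_i|p_i-W^i/T'|\le D$. Consequently,
$$
\frac1{N'}\sum_i|\lambda^i-a_gW^i|\le15D.
$$
Doob's inequality and (i) give $\E D\le C/(\omega\sqrt T)=o(\varrho_d)$.

The variables $a_gW^i$ fluctuate on the scale
$$
\delta_g=\frac{a_g\sqrt{\alpha_g}}\omega=(1+o(1))\,\frac{\sqrt{N'/T'}}\omega\,s_g\sqrt{J\pi_g}.
$$
With $t=(1-1/g)^{1/5}$ we have
\begin{equation}\label{eq:threefive}
s_g\sqrt{J\pi_g}=\frac{1+t+t^2}{\sqrt{1+t+t^2+t^3+t^4}}.
\end{equation}
This is at most $3$ and tends to $3/\sqrt5$ as $g\to\infty$. In particular $\delta_g=O(\varrho_d)$.

Let $\nu_\theta$ be the probability measure that gives weight $nd/N$ to the law of $a_gW_{\theta_g}$ for each $g$, and that includes the fixed eigenvalues $0$ and $1$ of the unused columns and extra coordinates. By (i), the empirical law of the $nd$ variables $a_gW^i$ is within $C\delta_g/\sqrt{nd}$ of their common law in expected Wasserstein distance. Thus, given $\theta$, the expected distance between $F^\Sigma$ and $\nu_\theta$ is $o(\varrho_d)$.

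The centers $a_g\alpha_g=(N'/n)(u_g^3-u_{g-1}^3)$ decrease by at least $6/(25J)$ at each step, because $(x^{3/5})''\le-6/25$ on $(0,1]$. The windows $I_g=\{x:|x-a_g\alpha_g|\le C\delta_g\}$ are therefore disjoint.

\emph{Step 3: testing.} Suppose that we observe independent Poisson counts with means $W^i$. Let $\mathcal E$ be the event that the counts in each block total at least $T$. By Chebyshev's inequality, $\P_\theta(\mathcal E^c)\le Cd/T\to0$. On $\mathcal E$, list the counted labels of each block in random order, keep the first $T$, and draw the volatilities and signs. Given the $W^i$, this produces $T$ i.i.d.\ observations from the model, without knowledge of the $p_i$.

Apply any estimator to these observations, and let $\hat G$ be the tail function of its spectral distribution. Let $G_\theta$ be the tail function of $\nu_\theta$. By Step 2, the maximal risk of the estimator is at least
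$$
\sum_g\E\Bigl[\mathbf 1_{\mathcal E}\int_{I_g}|\hat G-G_\theta|\Bigr]-o(\varrho_d).
$$
Suppose that $\theta$ and $\theta'$ differ only at $g$. By (iii), $nd\,\chi^2(P_0\|P_1)\to0$, so the two laws of the counts are at total variation distance $o(1)$, uniformly in $g$. By the triangle inequality, for each $x$,
$$
\E_\theta\bigl[\mathbf 1_{\mathcal E}|\hat G(x)-G_\theta(x)|\bigr]+\E_{\theta'}\bigl[\mathbf 1_{\mathcal E}|\hat G(x)-G_{\theta'}(x)|\bigr]\ge(1-o(1))|G_\theta(x)-G_{\theta'}(x)|.
$$
Integrate over $I_g$ and use (ii) and \eqref{eq:threefive}. Up to $o(\varrho_d)$, the maximal risk is at least
$$
\frac{(1-\eps)\pi}2\,\frac{nd}N\sum_g\delta_g=(1-\eps+o(1))\,\frac{3\pi}{2\sqrt5}\,\frac{\sqrt{N'/T'}}\omega.
$$
Letting $\eps\to0$ proves the proposition.
\end{proof}

The case $d=1$ completes the proof of Theorem \ref{thm:exact}.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:general}]
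Take $\kappa=1$ and $y=\sqrt Ne_\iota$, so that the eigenvalues are $Np_i$. Repeat the preceding proof with $d=1$, $N'=N$, $s_g=1$,
$$
\pi_g=\frac1J\Bigl(1+\eps\,\frac{2g-J-1}J\Bigr),\qquad u_g=\pi_1+\dots+\pi_g.
$$
The centers $N\pi_g/n$ are now separated by at least $2\eps/J$, and \eqref{eq:threefive} is replaced with $\sqrt{1-\eps}\le\sqrt{J\pi_g}\le2$. All other estimates are unchanged, and the resulting constant is $\pi/2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:rate}]
If $x$ has independent blocks of size at most $N/d$, then $\|\Sigma\|\le N/d$ and
$$
\E\ip uy^4\le3(u^\top\Sigma u)^2+\frac{3N}du^\top\Sigma u\le\frac{6N}du^\top\Sigma u.
$$
For $K\ge12N/\log N$, Proposition \ref{prop:lower} with $d=\lceil6N/K\rceil$ therefore gives a lower bound of order $\sqrt{K/(N\log N)}$. For smaller $K$ this term is $O(1/\log N)$. It remains to prove the statement on Gaussian copulas.

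Fix $\delta\in(0,1/2]$ with $\delta^2\max\{1,2T/N\}\le1/4$, and let $p=\lceil2\log_2N\rceil$. For $\theta=0,1$, let $\nu_\theta$ be the law of $\delta\cos((2j+\theta)\pi/p)$ with $j$ uniform on $\{1,\dots,p\}$; a Chebyshev pair of this kind appears in \cite{KV}. The two laws are centered and their moments of order less than $p$ agree. Their Wasserstein distance is at least $\delta/(Cp)$, since a fixed fraction of the mass of $\nu_0$ lies at distance of order $\delta/p$ from the support of $\nu_1$.

Let $n=\lfloor N/2\rfloor$ and $x\sim\mathcal N(0,\Gamma)$, where $\Gamma=I+\sum_{i\le n}\beta_iv_iv_i^\top$. Here $(v_i)$ is a uniformly random orthonormal family and the $\beta_i$ are i.i.d.\ with law $\nu_\theta$. The correlation matrix $R$ of $x$ has spectrum in $[1/3,3]$. Each $\ip uy$ with $|u|=1$ is thus a centered $\sqrt6$-Lipschitz function of a standard Gaussian vector. Hence $K(x)\le K_0$ for an absolute constant $K_0$.

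We pass from $\theta=0$ to $\theta=1$ by changing the law of one $\beta_i$ at a time. Condition on all the other pairs $(\beta_l,v_l)$. Only the projection of the data on the orthogonal complement of those $v_l$ is affected. It is a Gaussian sample in dimension $N_1\ge N/2$ with one spike in a uniform direction. Let $\mathcal L_\beta$ be its likelihood ratio with respect to the model without a spike. The standard Gaussian second-moment computation (see \cite{PWBM}) gives, with independent uniform unit vectors $v,v'\in\R^{N_1}$,
$$
\E[\mathcal L_\beta\mathcal L_{\beta'}]=\E\bigl(1-\beta\beta'\ip v{v'}^2\bigr)^{-T/2}=\sum_{j\ge0}\frac{(T/2)_j(1/2)_j}{j!\,(N_1/2)_j}(\beta\beta')^j,
$$
where $(a)_j$ is the rising factorial. The $j$th coefficient is at most $\max\{1,2T/N\}^j$. By moment matching,
$$
\E\Bigl(\int\mathcal L_\beta\,d(\nu_0-\nu_1)(\beta)\Bigr)^2\le4\sum_{j\ge p}4^{-j}.
$$
Summing over the $n$ replacements, the two laws of the sample are at total variation distance $O(1/N)$.

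Finally, $\Sigma_{ab}=\frac6\pi\arcsin(R_{ab}/2)$. Given $(v_i)$, each entry of $\Gamma-I$ is a sum of independent centered variables bounded by $|v_{ia}v_{ib}|$. Its $L^6$ norm is therefore $O(N^{-1/2})$. Since $\|R-\Gamma\|_F\le C\|\operatorname{diag}(\Gamma)-I\|_F$, expanding the arcsine off the diagonal gives
$$
\E\Bigl\|\Sigma-I-\frac3\pi(\Gamma-I)\Bigr\|_F^2=O(1).
$$
So $F^\Sigma$ is within $O(N^{-1/2})$, in expected Wasserstein distance, of the mixture of a point mass at $1$ and the law of $1+3\beta_1/\pi$ with weights $1-n/N$ and $n/N$. The two mixtures are at distance at least $1/(C\log N)$. The two-point inequality used in Step 3 above completes the proof.
\end{proof}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:kernel}}\label{app:kernel}

Fix $a\in(0,1)$. Let $H$ be the function of Lemma \ref{lem:krein} and put $E=H-\mathbf 1_{(0,\infty)}$. For $m\ge6\pi/(1-a)$, set
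$$
\chi_m(\zeta)=\Bigl(\frac{\sin(\pi\zeta/m)}{\pi\zeta/m}\Bigr)^6,\qquad k_m=H'\chi_m.
$$
If $\psi$ is $1$-Lipschitz and $\psi(0)=0$, integration by parts gives
$$
\Bigl|\int k_m\psi\Bigr|=\Bigl|\int E\,(\chi_m\psi)'\Bigr|\le\int|E(u)|\bigl(1+|u\chi_m'(u)|\bigr)du.
$$
The functions $u\chi_m'(u)$ are uniformly bounded and tend pointwise to $0$ as $m\to\infty$. Hence the right side tends to $\pi/(2a)$. Likewise $\int k_m=1-\int E\chi_m'\to1$. Thus $k=k_m/\int k_m$ satisfies \eqref{eq:favard} when $a$ is close to $1$ and $m$ is large.

By Bernstein's inequality and the Phragm\'en--Lindel\"of principle, $|H'(\zeta)|\le Ce^{a|\Im\zeta|}$. So $|k(\zeta)|\le Ce^{|\Im\zeta|}(1+|\zeta|)^{-6}$. Since $k(-r)=0$, the function $k(\zeta)/(r+\zeta)$ obeys the same bound uniformly in $r$. This is clear for $|r+\zeta|\ge1$, and follows from the maximum principle otherwise. The identity $rk/(r+\zeta)=k-\zeta k/(r+\zeta)$ now gives \eqref{eq:decay}. \qed

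\subsection{Proof of Lemma \ref{lem:prior}}\label{app:prior}

Let $f$ and $f_*$ be the probability densities proportional to $(\sin(\eps z/10)/z)^{10}$ and $(1+|z|)^{-10}$. Then $|f(z+\ii v)|\le Ce^{\eps|v|}f_*(z)$ for real $z,v$. Let $Z_\theta$ take each value $z\in2\pi\mathbb Z+\pi\theta$ with probability $2\pi f(z)$. The Fourier transform of $f$ is supported in $[-\eps,\eps]$. By Poisson summation, these are indeed probability laws and they have the same variance. Both are symmetric, with finite eighth moments. Let $Z_*$ have density $f_*$. With $p_*=\omega^{-16}$, define
$$
W_\theta=\begin{cases}(t+Z_\theta/2\omega)^2&\text{with probability }1-p_*,\\
(t+Z_*/2\omega)^2+\omega^2/4&\text{with probability }p_*.\end{cases}
$$
The mean is $t^2+O(\omega^{-2})$ and does not depend on $\theta$. Choose $t>0$ so that it equals $\alpha$. Expanding the squares gives (i).

As $\omega\to\infty$ and $\alpha\omega^2\to\infty$, the variable $\omega(W_\theta-\alpha)/\sqrt\alpha$ converges in law to $Z_\theta$. The supports of $Z_0$ and $Z_1$ are at distance $\pi$, so the $L^1$ distance between their tail functions is at least $\pi$. Restricting the integral to a large bounded interval gives (ii).

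For (iii), put $p_j(u)=e^{-u^2}u^{2j}/j!$. For real $u,v$,
$$
|p_j(u+\ii v)|=e^{2v^2}p_j\bigl(\sqrt{u^2+v^2}\bigr).
$$
By Poisson summation,
$$
P_0(j)-P_1(j)=2(1-p_*)\sum_{l\text{ odd}}\int_\R p_j\Bigl(t+\frac z{2\omega}\Bigr)f(z)e^{\ii lz}\,dz.
$$
Shift the $l$th integral by $\ii\omega^2\operatorname{sgn}(l)$. If $P_*$ is the mixed Poisson law of the second component of $W_\theta$, we obtain
$$
|P_0(j)-P_1(j)|\le C\sum_{l\text{ odd}}e^{(1/2+\eps-|l|)\omega^2}P_*(j)\le C'e^{-(1/2-\eps)\omega^2}P_*(j).
$$
Since $P_1\ge p_*P_*$, this proves (iii). \qed

\subsection{Useful Lemmas}

\begin{lem}[Lidskii; Hoffman--Wielandt]\label{lem:pert}
For symmetric matrices $A$ and $B$,
$$
\sum_i|\lambda_i(A)-\lambda_i(B)|\le\|A-B\|_1,\qquad\sum_i|\lambda_i(A)-\lambda_i(B)|^2\le\|A-B\|_F^2.
$$
\end{lem}

\begin{lem}[Fock space isometry \cite{LP}]\label{lem:fock}
Let $\Phi$ be a square-integrable function of a Poisson process with intensity measure $\nu$, and let $D_y\Phi$ be its increment when the point $y$ is added. Then
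$$
\E|\Phi-\E\Phi|^2=\sum_{j\ge1}\frac1{j!}\int|\E D_{y_1}\cdots D_{y_j}\Phi|^2\,d\nu^{\otimes j}.
$$
\end{lem}

\begin{lem}[Matrix Chernoff inequality \cite{Tropp}]\label{lem:chernoff}
Let $Y_t$ be independent positive semidefinite $N\times N$ matrices with $\|Y_t\|\le R$ and $\sum_t\E Y_t=I$. Then $\sum_tY_t\succeq I/2$ with probability at least $1-Ne^{-1/(8R)}$.
\end{lem}

\begin{lem}[Best $L^1$ approximation of a step; see \cite{Vaaler}]\label{lem:krein}
For each $a>0$ there is an entire function $H$ of exponential type $a$, real and bounded on $\R$, with $\int_\R|H-\mathbf 1_{(0,\infty)}|=\pi/(2a)$.
\end{lem}

\begin{thebibliography}{99}
\bibitem{BZ} Z.~Bai and W.~Zhou. Large sample covariance matrices without independence structures in columns. \emph{Statist. Sinica} 18 (2008).
\bibitem{BBvH} A.~S.~Bandeira, M.~T.~Boedihardjo and R.~van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234 (2023).
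\bibitem{BvH} A.~S.~Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44 (2016).
\bibitem{BBES} J.-P.~Bouchaud, P.~Bousseyroux, T.~Espana and M.~Smerlak. Spectra of high-dimensional Spearman correlation matrices under scale-mixture dependence. arXiv:2607.25486 (2026).
\bibitem{Ch} P.~R.~Chernoff. Note on product formulas for operator semigroups. \emph{J. Funct. Anal.} 2 (1968).
\bibitem{EK08} N.~El Karoui. Spectrum estimation for large dimensional covariance matrices using random matrix theory. \emph{Ann. Statist.} 36 (2008).
\bibitem{EK09} N.~El Karoui. Concentration of measure and spectra of random matrices: applications to correlation matrices, elliptical distributions and beyond. \emph{Ann. Appl. Probab.} 19 (2009).
\bibitem{HJW} Y.~Han, J.~Jiao and T.~Weissman. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. \emph{COLT} (2018).
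\bibitem{KA} H.~Karamikabir and M.~Arashi. Marginal-free nonlinear shrinkage of normal-scores correlation matrices in high-dimensional nonparanormal models. arXiv:2607.19825 (2026).
\bibitem{KV} W.~Kong and G.~Valiant. Spectrum estimation from samples. \emph{Ann. Statist.} 45 (2017).
\bibitem{LP} G.~Last and M.~D.~Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. \emph{Probab. Theory Related Fields} 150 (2011).
\bibitem{LW} O.~Ledoit and M.~Wolf. Spectrum estimation: a unified framework for covariance matrix estimation and PCA in large dimensions. \emph{J. Multivariate Anal.} 139 (2015).
\bibitem{LNW} Y.~Li, H.~L.~Nguyen and D.~P.~Woodruff. On sketching matrix norms and the top singular vector. \emph{SODA} (2014).
\bibitem{PWBM} A.~Perry, A.~S.~Wein, A.~S.~Bandeira and A.~Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46 (2018).
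\bibitem{Tropp} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12 (2012).
\bibitem{Vaaler} J.~D.~Vaaler. Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.} 12 (1985).
\bibitem{VV} G.~Valiant and P.~Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. \emph{STOC} (2011).
\bibitem{WW} Z.~Wu and C.~Wang. Limiting spectral distribution of large dimensional Spearman's rank correlation matrices. \emph{J. Multivariate Anal.} 191 (2022).
\end{thebibliography}

\end{document}
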